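# The Limits of Linear Convergence on a Euclidean Ball: A Discrete and Continuous Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected Gradient Descent (PGD) converges locally at a linear rate for a convex $M$-smooth objective $\Phi$ on $\mathbb B(0,\epsilon)$ when $U:=\|\nabla\Phi(0)\|/(M\epsilon)-1$ exceeds $2$. We determine how far this can be improved, both in the rate and in the range of $U$.

**(I)** For deterministic first-order methods with $N$ queries in dimension at least $2N+2$, we find the minimax distance and objective gap up to absolute constants, for all $N\ge1$ and $U\ge-1/2$.

**(II)** In the same model, for fixed $U>0$, the minimax distance is asymptotic to $C(U)\,\epsilon\,N^{-1/2}\big(1-\sqrt{U/(1+U)}\big)^N$, with $C(U)$ given by a scalar recursion. At $U=0$ the distance and gap have orders $N^{-1}$ and $N^{-4}$. For fixed $-1<U<0$ we obtain both leading constants.

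**(III)** For PGD with step size at most $2/M$ and for its limiting ODE, both started at the minimizer of the linearization at the centre, we find the asymptotic worst-case distance. The constant is exact for $U>0$, and the order is exact for $U=0$.

## 1 Introduction

Minimization over a small ball arises in adversarial perturbation and trust-region problems. We consider the optimization problem (OP)

$$\min_{\delta\in\mathbb B(0,\epsilon)}\Phi(\delta),\tag{1}$$

where $\Phi:\mathbb R^d\to\mathbb R$ is convex and $M$-smooth. Let $\delta^\triangle$ denote a solution. The usual algorithm is PGD,

$$\delta_{k+1}=\mathcal P_{\mathbb B(0,\epsilon)}[\delta_k-\eta\nabla\Phi(\delta_k)].\tag{2}$$

The paper *Local Linear Convergence of Projected Gradient Descent: A Discrete and Continuous Analysis*, cited as [LLC], studies (2) together with its small-step limit on the sphere,

$$\dot\delta=\epsilon^{-2}\langle\delta,\nabla\Phi(\delta)\rangle\,\delta-\nabla\Phi(\delta).\tag{3}$$

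It proves local linear convergence under a hypothesis that one gradient evaluation can verify. Define $U$ by

$$\|\nabla\Phi(0)\|=(1+U)M\epsilon.\tag{4}$$

The hypothesis is $U>2$. We ask what the best possible guarantee is under (4), for any method and also for smaller $U$.

Known results give part of the answer. For $U>0$, adding $\frac{UM}{2}\|\delta\|^2$ to $\Phi$ does not move the solution. A projected version of an optimal strongly convex method (Taylor & Drori, 2023; Upadhyaya et al., 2026) then reaches distance $O(\rho^N)$, where $\rho=1-\sqrt{U/(1+U)}$. This order is optimal for strongly convex problems (Drori & Taylor, 2022). Under (4), however, it is not optimal.

**In the discrete-time scenario**, we find the optimal errors of deterministic first-order methods with $N$ queries and $d\ge 2N+2$. For fixed $U$, $M=\epsilon=1$ and $N\to\infty$, they are as follows.

| Range | Distance to the solution set | Objective gap |
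|---|---|---|
| $U>0$ | $\sim C(U)\,\rho^N/\sqrt N$ | order $\rho^{2N}/N$ |
| $U=0$ | between $0.93/N$ and $2/N$ | order $N^{-4}$ |
| $-1<U<0$ | $\to\sqrt{1-(1+U)^2}$ | $\sim(1-(1+U)^2)/N^2$ |

One formula, with absolute constants, joins the three rows for $U\ge-1/2$. The transition occurs in the window $|U|\lesssim N^{-2}$.

**In the continuous-time scenario**, we start ODE (3) at the minimizer of the linearization of $\Phi$ at $0$. For each $U\ge0$, its worst-case distance has order $t^{-1/2}\mathrm e^{-UMt}$ as $t\to\infty$. PGD obeys the corresponding discrete law.

## 2 Preliminary and Outline

### 2.1 Preliminary

**Definition 2.1.** For $U>-1$, let $\mathcal F_{M,U}$ be the class of convex functions on $\mathbb R^d$ that have an $M$-Lipschitz gradient and satisfy (4). For such a function, put $\delta^\circ=-\epsilon\nabla\Phi(0)/\|\nabla\Phi(0)\|$.

**Definition 2.2.** An *$N$-query method* is a deterministic rule that knows $M,\epsilon,U,N$. It obtains $\Phi$ and $\nabla\Phi$ at $N$ adaptively chosen points of $\mathbb R^d$ and returns $\hat\delta\in\mathbb B(0,\epsilon)$. A query at the centre counts as one of the $N$. With $S_\Phi$ the solution set of OP (1), define

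$$D_N=\inf_{\text{methods}}\ \sup_{\Phi\in\mathcal F_{M,U}}\frac{\operatorname{dist}(\hat\delta,S_\Phi)}{\epsilon},\qquad R_N=\inf_{\text{methods}}\ \sup_{\Phi\in\mathcal F_{M,U}}\frac{\Phi(\hat\delta)-\Phi(\delta^\triangle)}{M\epsilon^2}.$$

Write $U_\pm=\max\{\pm U,0\}$. For $\mu\ge0$, put

$$s(\mu)=\sqrt{\frac{\mu}{1+\mu}},\qquad \rho(\mu)=1-s(\mu),\qquad \tau(\mu)=\sqrt{\mu(1+\mu)}.$$

We will use the recursion

$$a_{k+1}=b_k+\sqrt{b_k^2+(1+\mu)a_k^2},\qquad b_{k+1}=b_k+\mu a_{k+1}.\tag{5}$$

Let $a_k(\mu),b_k(\mu)$ be its solution with $a_1=1$ and $b_1=\sqrt{(1+\mu)(1+2\mu)/2}$. By Lemma C.2, the limit

$$\kappa(\mu)=\lim_{k\to\infty}\rho(\mu)^k\,b_k(\mu)$$

exists and is positive for $\mu>0$.

Apart from textbook convex analysis, the proofs use one published result.

**Lemma 2.3** (Jang et al., 2025, specialized to a ball). *Let $\Phi$ be convex and $M$-smooth. From any starting point $x$, the method OptISTA uses $m\ge1$ gradient queries and returns a feasible point whose gap in OP (1) is at most $M\|x-\delta^\triangle\|^2/(m+1)^2$, for every solution $\delta^\triangle$.*

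### 2.2 Outline

Section 3 states the minimax bounds, a method attaining the distance bound for $U\ge0$, and the bounds for PGD. Section 4 treats the ODE. Sections 5 and 6 compare the results. Related work and limitations are in Appendices A and B, and proofs are in Appendices C and D.

## 3 The Discrete-Time Scenario

### 3.1 Bounds for First-Order Methods

**Theorem 3.1** (Upper and Lower Bounds). *Suppose that (i) $U\ge-1/2$, (ii) $N\ge1$, (iii) $d\ge2N+2$. Put*

$$\omega_N=\min\Big\{1,\ U_-+\frac1{N^2}+\frac{\tau(U_+)}{N}\Big\}\,\rho(U_+)^{2N}.$$

*Then*

$$D_N^2\asymp\omega_N,\qquad R_N\asymp\Big(U_++\frac1{N^2}\Big)\omega_N,$$

*where $\asymp$ denotes inequalities in both directions with absolute constants. The upper bounds hold in every dimension.*

See proof in Appendix C.4.

**Theorem 3.2** (Leading Constants). *Suppose that (i) $U>-1$ is fixed, (ii) $N\to\infty$ with $d\ge2N+2$.*

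*(a) If $U>0$, then*

$$D_N\sim C(U)\frac{\rho(U)^N}{\sqrt N},\qquad C(U)=\frac1{\kappa(U)}\sqrt{\frac{\tau(U)}{\mathrm e\,(1+s(U))}}.$$

*(b) If $U=0$, then $0.93\le ND_N\le2$ and $1.1\le N^4R_N\le64$ for all large $N$.*

*(c) If $U<0$ and $\gamma=1-(1+U)^2$, then $D_N\to\sqrt\gamma$ and $N^2R_N\to\gamma$.*

See proof in Appendix C.5.

*Remark 3.3.* The factor $N^{-1/2}$ comes from a trade-off. Take $M=\epsilon=1$ and $U>0$. The Lagrange multiplier is $U+\nu$ for some $\nu\in[0,1]$, and the solution lies within $O(\sqrt\nu)$ of the known point $\delta^\circ$. An instance with the worst conditioning is therefore solved by the first query. The hardest instances balance $\sqrt\nu$ against $\rho(U+\nu)^N$, which gives $\nu$ of order $1/N$.

### 3.2 A Method Attaining the Distance Bound

Take $U\ge0$ and scale so that $M=\epsilon=1$. Fix a switching time $1\le n\le N$.

1. Query $y_1=0$. Set $\mu=U$, $x_1=z_1=\delta^\circ$, $w_1=0$, $a_1=1$ and $b_1=b_1(U)$.
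2. For $k=1,\dots,N-1$, apply (5) with the current $\mu$, and compute
$$\begin{aligned}
y_{k+1}&=z_k+(a_k/a_{k+1})^2(x_k-z_k),& \tilde z_{k+1}&=b_kz_k-a_{k+1}\nabla\Phi(y_{k+1}),\\
z_{k+1}&=\mathcal P_{\mathbb B(0,1)}[\tilde z_{k+1}/b_{k+1}],& w_{k+1}&=(\tilde z_{k+1}-b_{k+1}z_{k+1})/a_{k+1},\\
x_{k+1}&=y_{k+1}-\nabla\Phi(y_{k+1})-\mu z_{k+1}-w_{k+1}.
\end{aligned}$$
3. As soon as the state with index $n$ is available, let $\hat\nu\ge0$ solve $\hat\nu+\sqrt{2\hat\nu}/a_n=\|w_n\|$. Replace $\mu$ by $U+\hat\nu$ and $w_n$ by $w_n-\hat\nu z_n$, and continue step 2.
4. Return $z_N$.

Step 3 reads a certified lower bound on the multiplier from the projection residual. The method then uses this bound without restarting, which preserves the constant in Theorem 3.2(a).

### 3.3 Bounds for PGD

**Theorem 3.4.** *Suppose that (i) $U\ge0$ and $d\ge2$, (ii) $0<\eta\le2/M$, (iii) $\delta_k$ is generated by PGD (2) from $\delta_0=\delta^\circ$. Define $Q_k$ by*

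$$\sup_{\Phi\in\mathcal F_{M,U}}\|\delta_k-\delta^\triangle\|=Q_k\,\epsilon\sqrt{\frac{1+\eta MU}{\mathrm e\,(1+U)(1+2U)\,\eta Mk}}\;(1+\eta MU)^{-k}.$$

*If $U>0$, then $Q_k\to1$. If $U=0$, then $1\le\liminf Q_k\le\limsup Q_k\le\sqrt2$.*

See proof in Appendix D.2.

## 4 The Continuous-Time Scenario

The trade-off of Remark 3.3 also governs ODE (3). No second derivative of $\Phi$ is needed.

**Theorem 4.1.** *Suppose that (i) $U\ge0$ and $d\ge2$, (ii) $\delta(t)$ solves ODE (3) with $\delta(0)=\delta^\circ$. Define $Q(t)$ by*

$$\sup_{\Phi\in\mathcal F_{M,U}}\|\delta(t)-\delta^\triangle\|=Q(t)\,\frac{\epsilon\,\mathrm e^{-UMt}}{\sqrt{\mathrm e\,(1+U)(1+2U)\,Mt}}.$$

*Then $Q(t)\le\sqrt{8/7}$ for every $t>0$, and $\liminf_{t\to\infty}Q(t)\ge1$. If $U>0$, then $Q(t)\to1$.*

See proof in Appendix D.3.

## 5 Connections and Interpretations

**The two scenarios.** Setting $t=k\eta$ and letting $\eta\to0$ turns the expression in Theorem 3.4 into the one in Theorem 4.1. At $U=0$, PGD has worst-case distance of order $k^{-1/2}$, while the optimal order is $k^{-1}$.

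**The radius.** [LLC] requires $\epsilon<\|\nabla\Phi(0)\|/(3M)$. By (19) below, PGD with $0<\eta\le2/M$ converges linearly from every feasible point whenever $\epsilon<\|\nabla\Phi(0)\|/M$.

Equality is too much. Take $M=\epsilon=1$ and $\Phi(\delta)=\frac12(\delta^{(1)}-1)^2$. Start on the sphere at any angle $\theta_0\in(0,\pi/2)$ from the solution. Before projection, each PGD point has norm between $1$ and $1+\eta\sin^2\theta_k$. Hence

$$\sin^{-2}\theta_{k+1}\le\sin^{-2}\theta_k+2\eta+\eta^2,$$

and the convergence is sublinear. Theorem 3.2(b) shows that no deterministic method has a dimension-free linear rate on the whole class at this radius.

**The rate.** PGD with $\eta=2/M$ has factor $1/(1+2U)$. The optimal factor satisfies $1/\rho(U)=1+U+\tau(U)\le2U+3/2$. For $U\ge2$, the optimal exponent is therefore at most $\log5.5/\log5<1.06$ times that of PGD. In the range of [LLC], well-tuned PGD thus uses asymptotically less than 6% more queries than the best deterministic method in high dimension.

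## 6 Numerical Illustration

The table evaluates our formulas at $U=2$; no experiments were run. Here $\rho^kb_k\approx0.5025,\ 0.4949,\ 0.4946$ for $k=1,2,3$. For PGD we take $k=N-1$, since finding $\delta^\circ$ costs one query.

| Method | Asymptotic worst-case distance divided by $\epsilon$ |
|---|---|
| PGD, $\eta=1/(2M)$ | $0.63\cdot2^{-N}/\sqrt N$ |
| PGD, $\eta=2/M$ | $1.24\cdot5^{-N}/\sqrt N$ |
| Minimax optimal | $1.42\cdot(3+\sqrt6)^{-N}/\sqrt N$ |

At the same parameter, the contraction factor $C_2$ of [LLC] exceeds $7/8$ for every step size allowed there.

## 7 Conclusion

For deterministic first-order methods in high dimension, we have determined what the gradient norm at the centre of the ball guarantees. Below the critical radius $\|\nabla\Phi(0)\|/M$, the optimal distance improves on the strongly convex rate by a factor $N^{-1/2}$. At that radius the optimal gap has order $N^{-4}$, and beyond it the order is $N^{-2}$.

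# Appendix

## A Related Work

### A.1 Optimization Methods

Linear convergence caused by curvature of the feasible set is classical (Polyak, 2001; Balashov & Golubev, 2012; Balashov et al., 2019). Inequality (19) is an argument of this kind. The lower bound in [LLC] concerns PGD alone, and we do not use it. As printed, it fails for a sufficiently steep linear objective, because its hypothesis bounds the multiplier only from below.

The factor $\rho$ is that of the triple momentum method (Van Scoy et al., 2018), and (5) is a rescaling of the recursion of the method ITEM (Taylor & Drori, 2023). To our knowledge, step 2 of Section 3.2 with fixed $\mu$ is a form of the proximal ITEM of Upadhyaya et al. (2026), and we claim no novelty for it. Our additions are the initialization, the switch and their analysis under (4).

Our lower bounds use the resisting oracle of Nemirovsky & Yudin (1983) and the chain of Drori & Taylor (2022). Inequality (13) is their chain condition. The new task is to optimize the chain and its conditioning together, with the first gradient and the radius prescribed. Theorem 3.2(c) parallels the unconstrained bound of Drori (2017).

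Drori (2026) and Vernimmen et al. (2026) give exact unconstrained results under other initial conditions, including an upper bound on the initial gradient. Under (4), by contrast, a large gradient makes the problem easier.

For quadratic objectives on a ball, Carmon & Duchi (2018) prove linear and $N^{-2}$ bounds. Jiang & Li (2019) identify a degenerate case with quartic growth, which includes the example in Section 5. The exponent $4$ is also known under quartic growth and quartic regularization (Nemirovskii & Nesterov, 1985; Roulet & d'Aspremont, 2020; Berg Thomsen & Doikov, 2024). We know of no earlier minimax result for $\mathcal F_{M,U}$.

### A.2 ODE and Optimization

[LLC] derives ODE (3) in the spirit of Su et al. (2016). It proves local exponential stability for twice continuously differentiable objectives. Theorem 4.1 gives a bound that is uniform over $\mathcal F_{M,U}$, together with matching examples.

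## B Limitation

The minimax lower bounds concern deterministic methods and require $d\ge2N+2$. The hard functions depend on the horizon, as do the extremal functions for PGD and the ODE. We do not determine the leading constants at $U=0$, or the leading constant of $R_N$ for $U>0$.

## C Proofs of Theorems 3.1 and 3.2

### C.1 Preliminaries for Proof of Bounds

In all proofs we scale to $M=\epsilon=1$ and write

$$G=1+U,\qquad K=(1+U)(1+2U),\qquad\gamma=1-G^2.$$

For a solution $\delta^\triangle$, there is $\lambda\ge0$ with $\nabla\Phi(\delta^\triangle)=-\lambda\delta^\triangle$ and $\lambda(1-\|\delta^\triangle\|)=0$. Put $\nu=\lambda-U$ and

$$p(y)=\nabla\Phi(y)+\lambda\delta^\triangle,\qquad u(y)=y-\delta^\triangle-p(y),$$
$$\psi(y)=\Phi(y)-\Phi(\delta^\triangle)+\lambda\langle\delta^\triangle,y-\delta^\triangle\rangle-\tfrac12\|p(y)\|^2.$$

The standard inequality $\Phi(x)\ge\Phi(y)+\langle\nabla\Phi(y),x-y\rangle+\frac12\|\nabla\Phi(x)-\nabla\Phi(y)\|^2$ is equivalent to

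$$\psi(x)\ge\psi(y)+\langle p(y),u(x)-u(y)\rangle.\tag{6}$$

Taking either point to be $\delta^\triangle$ gives $0\le\psi(y)\le\langle p(y),u(y)\rangle$.

**Lemma C.1.**

*(a) Every feasible $x$ satisfies $\Phi(x)-\Phi(\delta^\triangle)\ge\frac\lambda2\|x-\delta^\triangle\|^2+\frac12\|p(x)\|^2$.*

*(b) If $U\ge0$, the solution is unique, has norm $1$, and satisfies $0\le\nu\le1$ and*

$$\psi(0)+\tfrac12G(1+2\lambda)\|\delta^\circ-\delta^\triangle\|^2\le\nu(1-\nu).\tag{7}$$

*(c) If $U\le0$, then $\|G\delta^\circ-\delta^\triangle\|^2\le\gamma+2\lambda$.*

*Proof.* Part (a) follows from $\psi(x)\ge0$, since $1-\langle\delta^\triangle,x\rangle\ge\frac12\|x-\delta^\triangle\|^2$ when $\lambda>0$. Next,

$$0\le\psi(0)\le\langle p(0),u(0)\rangle=G(1+2\lambda)\langle\delta^\circ,\delta^\triangle\rangle-G^2-\lambda(1+\lambda).\tag{8}$$

Let $G\ge1$. If $\lambda=0$, then (8) forces $\delta^\triangle=\delta^\circ$. If $\lambda>0$, then (a) excludes other solutions. So the solution is unique and has norm $1$. Substituting $\langle\delta^\circ,\delta^\triangle\rangle=1-\frac12\|\delta^\circ-\delta^\triangle\|^2$ in (8) gives (7), and hence $\nu\in[0,1]$.

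If $G\le1$, then (8) gives $G\langle\delta^\circ,\delta^\triangle\rangle\ge(G^2+\lambda)/(1+2\lambda)\ge G^2-\lambda$. This proves (c). ∎

Let $\Theta(\mu)=-\log\rho(\mu)$. Direct computation gives

$$\mu=s\tau,\qquad\tau=s(1+\mu),\qquad\rho^{-1}=(1+s)(1+\mu),\qquad\Theta'=\frac{1+s}{2\tau}.$$

Consequently, for $\mu\ge0$ and $\nu>0$,

$$\frac{\nu}{2\tau(\mu+\nu)}\le\Theta(\mu+\nu)-\Theta(\mu)\le\min\Big\{2\sqrt\nu,\ \frac\nu{\tau(\mu)}\Big\}.\tag{9}$$

**Lemma C.2.** *Run (5) with fixed $\mu\ge0$ and positive initial values.*

*(a) We have $a_{k+1}^2-(1+\mu)a_k^2=2a_{k+1}b_k$, and $\iota:=b_k^2-\tau^2a_k^2$ does not depend on $k$. For the sequences $a_k(\mu),b_k(\mu)$, it equals $(1+\mu)/2$.*

*(b) For $m\ge0$, we have $b_{k+m}\ge\frac12b_k\rho^{-m}$ and $b_{k+m}\ge\min\{b_k,\tau a_k\}\rho^{-m}$.*

*(c) Locally uniformly in $\mu>0$, we have $b_k(\mu)/a_k(\mu)\to\tau$ and $\rho^kb_k(\mu)\to\kappa(\mu)>0$. In particular, $\kappa$ is continuous.*

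*Proof.* Part (a) follows by squaring (5).

For (b), Cauchy–Schwarz and $(1-s^2)(1+\mu)=1$ give $a_{k+1}\ge a_k+(1+s)b_k$. The sequences therefore dominate the solution of the linear system in which this is an equality. One step of that system multiplies $b+\rho\tau a$ by $\rho^{-1}$ and multiplies $b-\tau a$ by $\rho$. Hence

$$(1+\rho)b_{k+m}\ge b_k(\rho^{-m}+\rho^{m+1})+\rho\tau a_k(\rho^{-m}-\rho^m),$$

which implies both claims.

For (c), part (a) gives

$$a_{k+1}/a_k=\sqrt{\tau^2+\iota/a_k^2}+\sqrt{(1+\mu)^2+\iota/a_k^2}.$$

Thus $1\le\rho a_{k+1}/a_k\le1+2\sqrt\iota/a_k$ and $a_k\ge\rho^{1-k}$. The product of these ratios converges locally uniformly, and so does $b_k/a_k=\sqrt{\tau^2+\iota/a_k^2}$. ∎

We also use an elementary fact. Suppose that $g(\nu)\ge c\nu$ on $(0,1]$ for some $c>0$, and that $g(\nu)/\nu\to\beta$ as $\nu\to0$. Suppose that $H\ge0$ is bounded and tends to $1$ at $0$. Then

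$$\sup_{0<\nu\le1}\nu H(\nu)\mathrm e^{-mg(\nu)}\sim\frac1{\mathrm e\beta m}\qquad(m\to\infty).\tag{10}$$

Indeed, values of $\nu$ bounded away from $0$ contribute exponentially little, and $\nu\mathrm e^{-m\beta\nu}$ is maximal at $\nu=1/(\beta m)$.

### C.2 Proof of Upper Bound

**Lemma C.3.** *For $U\ge0$, the method of Section 3.2 satisfies $0\le\hat\nu\le1$ and*

$$\|z_N-\delta^\triangle\|\le\frac{\sqrt{\hat\nu}+\sqrt2/a_n}{b_N}.\tag{11}$$

*Proof.* We maintain three properties:

- $\mu\le\lambda$;
- $w_k$ belongs to the normal cone of the ball at $z_k$;
- $x_k=y_k-\nabla\Phi(y_k)-\mu z_k-w_k$.

They hold initially and are preserved by step 2. Put $\zeta_k=z_k-\delta^\triangle$ and $\sigma_k=w_k-(\lambda-\mu)\delta^\triangle$. Then

$$\langle\sigma_k,\zeta_k\rangle\ge(\lambda-\mu)(1-\langle\delta^\triangle,z_k\rangle)\ge0.$$

Hence every term of the potential

$$V_k=a_k^2\psi(y_k)+b_k^2\|\zeta_k\|^2+\tfrac12a_k^2\|\sigma_k\|^2+\mu a_k^2\langle\sigma_k,\zeta_k\rangle$$

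is nonnegative.

**1) Initialization.** Here $\sigma_1=-\nu\delta^\triangle$ and $\langle\sigma_1,\zeta_1\rangle=\frac\nu2\|\zeta_1\|^2$. Also $\frac12G(1+2\lambda)=b_1^2+G\nu$. By (7),

$$V_1\le\nu(1-\nu)-G\nu\|\zeta_1\|^2+\tfrac12\nu^2+\tfrac12U\nu\|\zeta_1\|^2\le\nu.$$

**2) One iteration.** Drop the index $k$ and use primes for $k+1$. Write $u=u(y)$, $u'=u(y')$ and $p'=p(y')$. The update rules give

$$x-\delta^\triangle=u-\mu\zeta-\sigma,\qquad b'\zeta'+a'\sigma'=b\zeta-a'p'.\tag{12}$$

By (6), $\psi(y')\le\langle p',u'\rangle$ and $\psi(y')-\psi(y)\le\langle p',u'-u\rangle$. Combine these with weights $a'^2-a^2$ and $a^2$. The definition of $y'$, (12) and Lemma C.2(a) then yield

$$a'^2\psi(y')-a^2\psi(y)\le\langle p',a'^2u'-a^2u\rangle=\langle p',\,2a'b\zeta-a^2\sigma-a'^2p'\rangle.$$

Adding the identity $\|b'\zeta'+a'\sigma'\|^2=\|b\zeta-a'p'\|^2$ gives

$$a'^2\psi(y')+b'^2\|\zeta'\|^2+2a'b'\langle\sigma',\zeta'\rangle+a'^2\|\sigma'\|^2\le a^2\psi(y)+b^2\|\zeta\|^2-a^2\langle\sigma,p'\rangle.$$

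By (12), $-p'=\sigma'+\mu\zeta+(b'/a')(z'-z)$. Since $\langle w,z'-z\rangle\le0$ and $\langle\delta^\triangle,z\rangle\le1$,

$$\langle\sigma,z'-z\rangle\le(\lambda-\mu)(1-\langle\delta^\triangle,z'\rangle)\le\langle\sigma',\zeta'\rangle.$$

Using $a\le a'$, we obtain

$$-a^2\langle\sigma,p'\rangle\le\tfrac12a^2\|\sigma\|^2+\tfrac12a'^2\|\sigma'\|^2+\mu a^2\langle\sigma,\zeta\rangle+a'b'\langle\sigma',\zeta'\rangle.$$

Because $a'b'\ge\mu a'^2$, it follows that $V'\le V$.

**3) The switch.** Just before it, $V_n\le\nu$ gives $\big|\|w_n\|-\nu\big|\le\|\sigma_n\|\le\sqrt{2\nu}/a_n$. Thus

$$\nu-\sqrt{2\nu}/a_n\le\hat\nu+\sqrt{2\hat\nu}/a_n\le\nu+\sqrt{2\nu}/a_n.$$

It follows that $\hat\nu\le\nu$ and $\sqrt\nu\le\sqrt{\hat\nu}+\sqrt2/a_n$. Also $\hat\nu\le\|w_n\|$ and $w_n=\|w_n\|z_n$, so the three properties survive the switch.

The switch leaves $\sigma+\mu\zeta$ unchanged and does not decrease $\mu$. Since

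$$\tfrac12\|\sigma\|^2+\mu\langle\sigma,\zeta\rangle=\tfrac12\|\sigma+\mu\zeta\|^2-\tfrac12\mu^2\|\zeta\|^2,$$

it does not increase $V_n$. Therefore $b_N^2\|\zeta_N\|^2\le V_N\le\nu$, which proves (11). ∎

**Lemma C.4.** *Let $-1<U\le0$, $m\ge1$ and $\Delta=\sqrt{2\gamma}/m+2/m^2$. Then $D_{m+2}^2\le\gamma+40\Delta$.*

*Proof.* Query the centre, run Lemma 2.3 for $m$ queries from $G\delta^\circ$, and query the resulting point $x$. By Lemma C.1(c), its gap is at most $(\gamma+2\lambda)/m^2$. By Lemma C.1(a),

$$\big|\|\nabla\Phi(x)\|-\lambda\big|\le\frac{\sqrt{2\gamma}+2\sqrt\lambda}{m}\le\frac\lambda2+\Delta.$$

If $\|\nabla\Phi(x)\|\le4\Delta$, then $\lambda\le10\Delta$. Return $G\delta^\circ$ and apply Lemma C.1(c).

Otherwise $\lambda>2\Delta$. Return $x$, for which Lemma C.1(a) gives $\|x-\delta^\triangle\|^2\le2\gamma/(\lambda m^2)+4/m^2\le3\Delta$. ∎

### C.3 Proof of Lower Bound

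**Lemma C.5.** *Let $\lambda\ge0$ and $d\ge2N+2$. Suppose that positive numbers $\xi_0,\dots,\xi_N$ and $c_0,\dots,c_N$ satisfy $\sum_k\xi_k^2=1$, $c_0=G$, $c_N\ge\lambda\xi_N$, and*

$$\Pi_{k+1}:=(1+\lambda)c_{k+1}\xi_{k+1}\le(c_k-\lambda\xi_k)\big((1+\lambda)\xi_k-c_k\big),\qquad0\le k<N.\tag{13}$$

*If $\lambda>0$, then $D_N\ge\xi_N$ and $R_N\ge\lambda\xi_N^2/2$. If $\lambda=0$, then $R_N\ge c_N\xi_N-c_N^2/2$.*

*Proof.* The two factors in (13) have positive product and positive sum, so both are positive. For orthonormal vectors $v_0,\dots,v_N$, define

$$x^\star=\sum_{i=0}^N\xi_iv_i,\qquad g_k=-\lambda\sum_{i<k}\xi_iv_i-c_kv_k\quad(0\le k\le N),\qquad g_{N+1}=-\lambda x^\star.$$

Put $\ell_k(z)=\langle g_k,z-(1+\lambda)x^\star\rangle$ and $h_k=\max_{j\le k}\ell_j$, and let

$$\Phi_k(y)=\min_z\big\{h_k(z)+\tfrac12\|z-y\|^2\big\}.$$

Each $\Phi_k$ is convex and $1$-smooth. Its gradient is $y-z\in\partial h_k(z)$, where $z$ is the minimizer above. For $k\le N$, it depends only on $v_0,\dots,v_k$ and the given numbers. Let $\Phi=\Phi_{N+1}$.

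Suppose that $k<N$ and $y\perp v_k,\dots,v_N$. The minimizer defining $\Phi_k(y)$ is $z=y-g$ with $g\in\operatorname{conv}\{g_0,\dots,g_k\}$. Thus $\langle z,v_k\rangle\le c_k$, and $\langle z,v_j\rangle=0$ for $j>k$. For $k\le j<N$, (13) gives

$$\ell_{j+1}(z)-\ell_j(z)=(c_j-\lambda\xi_j)\big(\langle z,v_j\rangle-(1+\lambda)\xi_j\big)+\Pi_{j+1}\le0.$$

Also $\ell_{N+1}(z)-\ell_N(z)=-(1+\lambda)\xi_N(c_N-\lambda\xi_N)\le0$. Hence $h_{N+1}(z)=h_k(z)$. Since $h_{N+1}\ge h_k$ everywhere, $\Phi$ and $\Phi_k$ have the same value and gradient at $y$.

Taking $y=0$ and $k=0$ gives $\nabla\Phi(0)=-Gv_0$, so $\Phi\in\mathcal F_{1,U}$. All the $\ell_k$ vanish at $(1+\lambda)x^\star$, so $\nabla\Phi(x^\star)=g_{N+1}=-\lambda x^\star$. Thus $x^\star$ solves OP (1).

Now let a method query $y_0,\dots,y_{N-1}$ and return $y_N$. On seeing $y_k$, choose $v_k$ orthogonal to $y_0,\dots,y_k$ and $v_0,\dots,v_{k-1}$. This is possible because $d\ge2N+2$. For $k<N$, answer with $\Phi_k$. By the preceding argument, every answer agrees with the final function $\Phi$.

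Since $y_N\perp v_N$, we have $\|y_N-x^\star\|\ge\xi_N$. If $\lambda>0$, Lemma C.1(a) shows that $x^\star$ is the only solution and gives the gap bound. If $\lambda=0$, then $\Phi(x^\star)=0$ and

$$\Phi(y_N)\ge\ell_N(y_N)-\tfrac12\|g_N\|^2=c_N\xi_N-\tfrac12c_N^2.\qquad∎$$

In applications we specify the entries with $k\ge1$. We then set $T=\sum_{k\ge1}\xi_k^2$, $\xi_0=\sqrt{1-T}$ and $c_0=G$. The case $k=0$ of (13) becomes

$$\Pi_1\le(G-\lambda\xi_0)\big((1+\lambda)\xi_0-G\big).\tag{14}$$

**Lemma C.6.** *Let $d\ge2N+2$.*

*(a) If $0<\nu<1$ and $\lambda=U+\nu>0$, then both $D_N^2$ and $2R_N/\lambda$ are at least $\nu(1-\nu)\rho(\lambda)^{2N}$.*

*(b) If $U<0$, then $D_N^2\ge\gamma$.*

*Proof.* Let $\lambda>0$ and $0<Z<1$, and evaluate $s,\rho,\tau$ at $\lambda$. Set

$$\xi_k^2=sZ\rho^{2k-2},\quad c_k=\tau\xi_k\quad(1\le k<N),\qquad\xi_N^2=Z\rho^{2N-2},\quad c_N=\lambda\xi_N.$$

Then $\Pi_k=\lambda(1+\lambda)Z\rho^{2k-2}$ for $1\le k\le N$. Since $\tau-\lambda=\tau\rho$ and $1+\lambda-\tau=(1+\lambda)\rho$, (13) is an equality for $k\ge1$. Moreover $T\le Z$, because $s\le1-\rho^2$.

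For (a), take $Z=\nu(1-\nu)/(1+\lambda)^2$. As $1-Z\le\xi_0\le1$, the right side of (14) is at least

$$(1-\nu)\big(\nu-(1+\lambda)Z\big)\ge\nu(1-\nu)-(1+\lambda)Z=\Pi_1.$$

Apply Lemma C.5 and use $(1+\lambda)\rho\le1$.

For (b), fix $Z<\gamma$ and let $\lambda\downarrow0$. Then $\Pi_1\to0$, while the right side of (14) is at least $(G-\lambda)(\sqrt{1-Z}-G)$, which has a positive limit. Since $\xi_N^2\to Z$, we get $D_N^2\ge Z$. ∎

The leading constants require a chain matched to (5).

**Lemma C.7.** *Fix $U\ge0$ and $\alpha\in(0,1)$. There is $\nu_0>0$ such that the following holds for all $0<\nu\le\nu_0$, $N\ge1$ and $d\ge2N+2$. With $\lambda=U+\nu$, both $D_N^2$ and $2R_N/\lambda$ are at least $\alpha\nu/b_N(\lambda)^2$.*

*Proof.* Write $a_k=a_k(\lambda)$, $b_k=b_k(\lambda)$ and $\iota=(1+\lambda)/2$. Set $c_k=\xi_kb_{k+1}/a_{k+1}$ for $1\le k<N$, and $c_N=\lambda\xi_N$. Given $\xi_1>0$, determine $\xi_2,\dots,\xi_N$ by equality in (13). They are positive because $0<b_k<a_{k+1}$.

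For $1\le k<N$, these choices and Lemma C.2(a) give

$$a_{k+1}^2\Pi_{k+1}=\xi_k^2\,b_k(a_{k+1}-b_k),\qquad a_k^2\Pi_k=\xi_k^2\,(a_{k+1}-2b_k)(b_k+\lambda a_{k+1}).$$

The difference is $\xi_k^2\big(b_k^2-\lambda(1+\lambda)a_k^2\big)=\iota\xi_k^2$. Summing and using $\Pi_N=\lambda(1+\lambda)\xi_N^2$, we obtain

$$\Pi_1+\iota T=b_N^2\xi_N^2.$$

Choose $\xi_1$ so that both sides equal $\alpha\nu$. Then $T\le2\nu$ and $\xi_0=1-T/2+O(\nu^2)$. The right side of (14) is therefore

$$(1+O(\nu))\big(\nu-\iota T+O(\nu^2)\big)=\Pi_1+(1-\alpha)\nu+O(\nu^2),$$

with constants depending only on $U$. So (14) holds for small $\nu$, and Lemma C.5 applies. ∎

### C.4 Proof of Theorem 3.1

All implied constants in this subsection are absolute.

**Lower bounds.** For $U\ge0$, take $\nu=\frac14\min\{1,N^{-2}+\tau(U)/N\}$ in Lemma C.6(a). Either $\nu\le1/(2N^2)$ or $\nu\le\tau(U)/(2N)$. By (9), $\Theta(\lambda)-\Theta(U)\le\sqrt2/N$.

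For $-1/2\le U<0$, take $\lambda=1/(4N^2)$. Then $\nu=U_-+\lambda\le3/4$ and $\Theta(\lambda)\le1/N$.

In both cases $\nu(1-\nu)\rho(\lambda)^{2N}\gtrsim\omega_N$ and $\lambda\ge\frac14(U_++N^{-2})$. This proves both lower bounds.

**Upper bound on the distance.** Let $U<0$. For $N\ge3$, use Lemma C.4 with $\gamma\le2U_-$ and $\Delta\le\gamma/2+3/m^2$. For $N\le2$, return $0$.

Let $U\ge0$, and take $n=\lceil N/2\rceil$ and $m=N-n$. We have $b_1\ge G/\sqrt2\ge1/(3\rho(U))$. Also $a_n\ge n/\sqrt2$, since $a_{k+1}\ge a_k+b_k$. Apply the first bound of Lemma C.2(b) before and after the switch. Then (11) gives

$$\|z_N-\delta^\triangle\|\le12\,\rho(U)^N\Big(\sqrt{\hat\nu}+\frac2n\Big)\mathrm e^{-m[\Theta(U+\hat\nu)-\Theta(U)]}.\tag{15}$$

It remains to bound $J=\hat\nu\,\mathrm e^{-2m[\Theta(U+\hat\nu)-\Theta(U)]}$. Always $J\le1$, which settles $N=1$. Let $N\ge2$, so that $m\ge N/3$, and use (9).

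- If $0<\hat\nu\le U$, then $\tau(U+\hat\nu)\le2\tau(U)$. Hence $J\le\hat\nu\,\mathrm e^{-m\hat\nu/(2\tau(U))}\lesssim\tau(U)/N$.
- If $\hat\nu>U$, then $\tau(U+\hat\nu)\le\sqrt{6\hat\nu}$. Hence $J\le\hat\nu\,\mathrm e^{-m\sqrt{\hat\nu/6}}\lesssim N^{-2}$.

With (15), this gives $D_N^2\lesssim\omega_N$.

**Upper bound on the gap.** For $U\ge1$, return a unit vector $z$ nearest to $z_N$. This at most doubles the distance. By smoothness, the gap is at most $\frac{1+\lambda}2\|z-\delta^\triangle\|^2$, and $1+\lambda\le3U$.

For $U\le1$ and $N=1$, return $0$, whose gap is at most $2$. For $N\ge2$, Lemma 2.3 gives

$$R_N\le D_{N-m}^2/(m+1)^2\qquad(1\le m<N).\tag{16}$$

Take $m=\min\{\lfloor N/2\rfloor,\lceil U_+^{-1/2}\rceil\}$, where the second entry is infinite if $U\le0$. Then $(m+1)^{-2}\le U_++4N^{-2}$. By (9), $m\Theta(U_+)\le4$, so $\omega_{N-m}\le4\mathrm e^8\omega_N$. ∎

### C.5 Proof of Theorem 3.2

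**(a)** Put $\beta=2\Theta'(U)=(1+s(U))/\tau(U)$.

For the upper bound, take $n=\lceil\sqrt N\rceil$. Then $1/a_n=o(N^{-1/2})$. By Lemma C.2(c), $\tau(U+\hat\nu)a_n\ge\tau(U)a_n=(1-o(1))b_n$. The second bound of Lemma C.2(b) now gives, uniformly in $\hat\nu$,

$$b_N\ge(1-o(1))\,\kappa(U)\,\rho(U)^{-N}\,\mathrm e^{(N-n)[\Theta(U+\hat\nu)-\Theta(U)]}.$$

By (11) and (10),

$$D_N\le(1+o(1))\frac{\rho(U)^N}{\kappa(U)\sqrt{\mathrm e\beta N}}.$$

For the lower bound, take $\nu=1/(\beta N)$ in Lemma C.7. Lemma C.2(c) gives $b_N(U+\nu)^2\sim\mathrm e\,\kappa(U)^2\rho(U)^{-2N}$. Letting $\alpha\uparrow1$ yields the same constant.

**(b)** For $N\ge2$, query the centre and run Lemma 2.3 from $\delta^\circ$ with $N-1$ queries. By Lemma C.1(c), the gap is at most $2\lambda/N^2$. If $\lambda=0$, the output is a solution. Otherwise Lemma C.1(a) bounds its distance by $2/N$. Thus $D_N\le2/N$, which is trivial for $N=1$. Now (16) with $m=\lfloor N/2\rfloor$ gives $R_N\le64/N^4$.

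For the lower bounds, fix $t>0$ and use Lemma C.7 with $\lambda=\nu=t^2/N^2$. By Lemma C.2(a), we may write

$$b_k=\sqrt\iota\cosh\varphi_k,\qquad\tau a_k=\sqrt\iota\sinh\varphi_k,$$

where $\iota\to1/2$ and $N\tau\to t$. From (5),

$$a_{k+1}-a_k\le b_k+\frac{b_k^2}{2a_k}+\frac{\lambda a_k}2.$$

For large $N$ we have $a_k\ge k\sqrt\iota$, so $\tau\le b_k/a_k\le\tau+1/k$. Convexity of $\sinh$ and $\lambda\le\tau^2$ give

$$\varphi_{k+1}-\varphi_k\le\frac{\tau(a_{k+1}-a_k)}{b_k}\le\tau\Big(1+\tau+\frac1{2k}\Big).$$

Since $\varphi_1\le2\tau$, we get $\varphi_N\le t+o(1)$. Letting $\alpha\uparrow1$,

$$\liminf ND_N\ge\frac{\sqrt2\,t}{\cosh t},\qquad\liminf N^4R_N\ge\frac{t^4}{\cosh^2t}.$$

The first bound exceeds $0.93$ at $t=1.2$. The second exceeds $1.1$ at $t=2$.

**(c)** Lemmas C.4 and C.6(b) give $D_N^2\to\gamma$. Inequality (16) with $N-m=\lceil\sqrt N\rceil$ gives $\limsup N^2R_N\le\gamma$.

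For the converse, fix $\alpha\in(0,1)$ and $k_0=1/(1-\alpha)$. In Lemma C.5, take $\lambda=0$ and

$$\xi_k^2=\frac{\alpha\gamma}N,\qquad c_k=\frac{\alpha\xi_k}{k+k_0}\qquad(1\le k\le N).$$

For $k\ge1$ and $j=k+k_0$, (13) reads $j^2\le(j+1)(j-\alpha)$. This holds because $j(1-\alpha)\ge\alpha$. Inequality (14) holds for large $N$, since $\Pi_1\le1/N$ and $G(\sqrt{1-\alpha\gamma}-G)>0$. Hence $R_N\ge(1-o(1))\alpha^2\gamma/N^2$. Let $\alpha\uparrow1$. ∎

## D Proofs for PGD and the ODE

Here $U\ge0$. By (7),

$$\|\delta^\circ-\delta^\triangle\|^2\le\frac{2\nu(1-\nu)}{K+2G\nu}\le\min\Big\{\frac{2\nu}K,\ \frac12\Big\}.\tag{17}$$

We write $\theta$ for the angle between the current point and $\delta^\triangle$.

### D.1 An Extremal Family

Fix $\nu\in(0,1)$ and $\lambda=U+\nu$. Choose unit vectors $\delta^\circ,\delta^\triangle$ for which the first inequality of (17) is an equality. Then the last expression in (8) vanishes. Equivalently, the nonzero vector $g=G\delta^\circ-\lambda\delta^\triangle$ satisfies $\langle g,\delta^\triangle\rangle=\|g\|^2$. Put $v=g/\|g\|$ and

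$$\Phi(x)=-\lambda\langle\delta^\triangle,x\rangle+\tfrac12\max\{0,\langle v,\delta^\triangle-x\rangle\}^2.$$

This function is convex and $1$-smooth. It has $\nabla\Phi(0)=-G\delta^\circ$, and its solution is $\delta^\triangle$.

The point $\delta^\circ$ lies on the short arc between $\delta^\triangle$ and $v$. On the arc from $\delta^\circ$ to $\delta^\triangle$ we therefore have $\langle v,x\rangle\ge\langle v,\delta^\triangle\rangle$, and so $\nabla\Phi(x)=-\lambda\delta^\triangle$. Both PGD and the ODE stay on this arc. They satisfy

$$\sin\theta_{k+1}=\frac{\sin\theta_k}{\|\delta_k+\eta\lambda\delta^\triangle\|}\ge\frac{\sin\theta_k}{1+\eta\lambda},\qquad\dot\theta=-\lambda\sin\theta.$$

Consequently,

$$\|\delta_k-\delta^\triangle\|\ge(1+\eta\lambda)^{-k}\sin\theta_0,\qquad\|\delta(t)-\delta^\triangle\|\ge\mathrm e^{-\lambda t}\sin\theta_0.\tag{18}$$

As $\nu\to0$, we have $\sin^2\theta_0\sim2\nu/K$. Taking $\nu=(1+\eta U)/(2\eta k)$ in (18) gives $\liminf Q_k\ge1$. Taking $\nu=1/(2t)$ gives $\liminf Q(t)\ge1$.

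### D.2 Proof of Theorem 3.4

Let $e_k=\|\delta_k-\delta^\triangle\|$, $\tilde\delta=\delta_k-\eta\nabla\Phi(\delta_k)$ and $q=\max\{0,\|\tilde\delta\|-1\}$. For $\eta\le2$ the gradient step is nonexpansive, so $\|\tilde\delta-(1+\eta\lambda)\delta^\triangle\|\le e_k$. In particular, $q\ge\max\{0,\eta\lambda-e_k\}$.

Since $\tilde\delta=(1+q)\delta_{k+1}$, and $\|\delta_{k+1}\|=1$ whenever $q>0$,

$$e_ke_{k+1}\ge\langle\tilde\delta-(1+\eta\lambda)\delta^\triangle,\ \delta_{k+1}-\delta^\triangle\rangle\ge\Big(1+\frac{q+\eta\lambda}2\Big)e_{k+1}^2.$$

Thus, from any feasible starting point,

$$e_{k+1}\le\frac{e_k}{\max\{1+\eta\lambda/2,\ 1+\eta\lambda-e_k/2\}}.\tag{19}$$

If $U=0$, (17) and (19) give $e_k^2\le2\nu(1+\eta\nu/2)^{-2k}$. By (10), $\limsup Q_k\le\sqrt2$.

If $U>0$, the first entry of the maximum gives $\sum_ke_k\le C\sqrt\nu$, with $C$ depending only on $\eta$ and $U$. Since $e_k\le1$, the second entry is at least $(1+\eta\lambda)\exp(-e_k)$. Therefore

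$$e_k^2\le\frac{2\nu}K\exp(2C\sqrt\nu)\,(1+\eta U)^{-2k}\Big(1+\frac{\eta\nu}{1+\eta U}\Big)^{-2k}.$$

By (10), $\limsup Q_k\le1$. Section D.1 supplies the lower bounds. ∎

### D.3 Proof of Theorem 4.1

The vector field in (3) is locally Lipschitz and tangent to the unit sphere. The solution is therefore unique, global and contained in the sphere. If $\delta^\circ=\delta^\triangle$, it is constant. Otherwise $\theta(t)>0$ for all $t$.

Let $p=p(\delta(t))$ and $v=\delta\cos\theta-\delta^\triangle$, so that $\|v\|=\sin\theta$. Differentiating $\cos\theta=\langle\delta,\delta^\triangle\rangle$ gives

$$-\dot\theta\sin\theta=\langle p,v\rangle+\lambda\sin^2\theta.$$

By cocoercivity, $\|p-\frac12(\delta-\delta^\triangle)\|\le\frac12\|\delta-\delta^\triangle\|=\sin(\theta/2)$. Hence

$$\langle p,v\rangle\ge\tfrac12\sin^2\theta-\sin(\theta/2)\sin\theta.$$

For $r=\tan(\theta/2)$ we obtain

$$\frac{\dot r}r=\frac{\dot\theta}{\sin\theta}\le-\lambda+\frac{\sqrt{1+r^2}-1}2\le-\lambda+\frac{r^2}4.\tag{20}$$

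The first inequality of (17) gives

$$r(0)^2\le\frac{\nu(1-\nu)}{2K+4G\nu-\nu(1-\nu)}\le\frac\nu{2K}\le\frac\nu2.$$

By (20), $r$ decreases and $\dot r/r\le-U-7\nu/8$. Therefore

$$\|\delta(t)-\delta^\triangle\|^2\le4r(t)^2\le\frac{2\nu}K\,\mathrm e^{-2Ut-7\nu t/4}\le\frac87\cdot\frac{\mathrm e^{-2Ut}}{\mathrm eKt},$$

which is the bound $Q(t)\le\sqrt{8/7}$.

If $U>0$, then $\int_0^\infty r^2/4\,dt\le\nu/(16U)$. Integrating (20) gives

$$\|\delta(t)-\delta^\triangle\|^2\le\frac{2\nu}K\,\mathrm e^{\nu/(8U)}\,\mathrm e^{-2(U+\nu)t}.$$

By (10), $\limsup Q(t)\le1$. Section D.1 supplies the lower bound. ∎
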